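# Nonparametric Instrumental Variable Estimation Under Monotonicity of the Instrument Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rates in the nonparametric instrumental variable model are usually derived under smoothness or approximation conditions on the first stage. We ask whether a monotone instrument, in the sense of first-order stochastic dominance, can replace these conditions. Let the regression function, which need not be monotone, have smoothness $s\ge1$, and let the degree of ill-posedness be $a>1$. If the dependence of the first stage on the instrument is unrestricted, no estimator is uniformly consistent. With a monotone instrument, the rate available when the first stage is known is attainable, up to logarithmic factors, if and only if $a\le 2s+1/2$. We find the minimax exponent for all $a$ and show that it has three regimes. In the last one, stochastic dominance gives a strictly faster rate than the bounded variation it implies. For a quadratic regression function and a weak monotone instrument, the strength needed for consistency is $n^{-7/18}$ rather than $n^{-1/2}$.

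## 1 Introduction

An instrument is useful only to the extent that its relationship with the regressor can be learned from the data. Consider the nonparametric instrumental variable (NPIV) model

$$Y=g(X)+\varepsilon,\qquad \mathrm E[\varepsilon|W]=0,\tag{1}$$

and let $(Th)(w):=\mathrm E[h(X)|W=w]$. The degree of ill-posedness describes how large $Th$ is, but not how hard $Th$ is to learn. The literature therefore adds conditions under which $Th$ is smooth, or is well approximated by a few known functions of $W$. Economic theory rarely supplies such conditions.

It often does supply monotonicity. Chetverikov and Wilhelm (2015, 2017), henceforth CW, argue that in many applications a higher $W$ shifts the distribution of $X$ to the right. They combine this *monotone IV* assumption with monotonicity of $g$ to weaken ill-posedness near constant functions. Their estimator does not use the monotone IV assumption, and their error bound keeps the usual approximation conditions (Assumptions 5, 7 and 8(ii) of the 2015 version).

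In this paper, we ask what the monotone IV assumption delivers on its own. Suppose that $g$ has Sobolev smoothness $s\geq 1$ and that $T$ is ill-posed of degree $a>1$. We show that, under a monotone instrument, the minimax $L^2$ rate is $n^{-\gamma_M}$ up to logarithmic factors, where

$$\gamma_M=\begin{cases}\gamma_0:=\dfrac{s}{2s+2a+1},& a\le 2s+\frac12,\\[2mm] \gamma_1:=\dfrac{3s}{2s+8a+2},& 2s+\frac12\le a\le 2s+2,\\[2mm] \gamma_2:=\dfrac{7s}{6s+18a+6},& a\ge 2s+2.\end{cases}\tag{2}$$

The exponent $\gamma_0$ is the optimal one for known $T$. In the first regime, therefore, a testable shape restriction fully replaces the approximation conditions. If it is dropped as well, uniformly consistent estimation is impossible.

A monotone instrument implies that $T$ does not increase total variation. This property accounts for the first two regimes, but we show that it yields only $\gamma_1<\gamma_2$ when $a>2s+2$. The third regime is thus an effect of the ordering itself.

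To see why, let $g$ be quadratic. Let $\phi$ be the quadratic Legendre polynomial, and suppose $T\phi$ has norm $1/\tau$. The hardest first stages concentrate $T\phi$ on $N$ short intervals of unknown location, on which it has height about $1/N$. Stochastic dominance forces a permanent rightward shift of size $1/N$ at each of these intervals. The shifts reveal approximately where the intervals are unless $N\gtrsim n^{1/3}$. At $N=n^{1/3}$ there are $J=\tau^2n^{-1/3}$ candidate locations, which act as $J$ weak instruments. The many-instrument condition $n/\tau^2\gg\sqrt J$ then reads $\tau\ll n^{7/18}$.

**Other related literature.** Hall and Horowitz (2005) and Chen and Reiss (2011) establish the rate $n^{-\gamma_0}$. Their upper bounds for unknown $T$ restrict how the first stage varies with $w$. So do those of Blundell, Chen and Kristensen (2007), Chen and Christensen (2018), and Meunier, Li, Christensen and Gretton (2024). Bennett et al. (2023) use source and realizability conditions instead.

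The closest result we know is that of Dikkala, Lewis, Mackey and Syrgkanis (2020), who treat total variation classes and relate them to CW. They bound the projected error $T(\hat g-g)$ by a critical radius, which is of order $n^{-1/3}$ for such classes. In our setting, interpolation turns this into the exponent $s/(3s+3a)$. That is smaller than $\gamma_M$ for every $s\ge1$ and $a>1$.

A working paper by Otsu, Shinoda and Xu builds instruments by isotonic regression of $X$ on $W$. Han, Lane and Sokullu (2026) obtain the weak-instrument threshold $n^{-1/2}$ in NPIV models, with a known operator in their main analysis. The $\sqrt J$ condition comes from Chao and Swanson (2005) and Mikusheva and Sun (2022).

Our proofs borrow split-sample instruments (Angrist and Krueger, 1995), adaptive dyadic partitions (Birman and Solomyak, 1967), and the sparse mixtures of minimax testing (Lepski and Spokoiny, 1999; Ingster and Suslina, 2003).

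**Notation.** The norms of $L^2[0,1]$ and $L^2(\mathrm P_W)$ are $\|\cdot\|_2$ and $\|\cdot\|_W$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $V(h)$ for total variation, and $V(h;I)$ and $\mathrm{osc}_I h$ for variation and oscillation on $I$. Increasing means non-decreasing.

**Outline.** Section 2 constructs an estimator and bounds its error. Section 3 shows that the bound is sharp. The appendix contains the proofs.

## 2 Risk Bounds under a Monotone Instrument

We observe $n$ i.i.d. copies of $(Y,X,W)$ satisfying (1), with $X\in[0,1]$. The distribution of the scalar $W$ is unknown and arbitrary.

**Assumption 1 (Monotone IV).** *For every $x$, the function $w\mapsto F_{X|W}(x|w)$ is decreasing.*

This is the stochastic dominance part of CW's Assumption 1. It makes $Th$ increasing whenever $h$ is increasing. Applying this to the Jordan decomposition of $h$ gives

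$$V(Th)\le V(h)\quad\text{for all $h$ of bounded variation.}\tag{V}$$

**Assumption 2 (Density and moments).** *For some constant $B$, we have $f_{X|W}\le B$, $\mathrm E[\varepsilon^2|W]\le B$, and $\|g\|_2\le B$.*

**Assumption 3 (Basis).** *The components of $p=(p_1,\dots,p_K)'$ are orthonormal in $L^2[0,1]$. For some constant $C_p$, we have $\sup_x\|p(x)\|\le C_p\sqrt K$ and $\max_kV(p_k)\le C_p\sqrt K$.*

**Assumption 4 (Ill-posedness and approximation of $g$).** *For some $\tau\ge1$ and $\delta\in[0,1]$: (i) $\|h\|_2\le\tau\|Th\|_W$ for all $h$ in the span of $p$; (ii) some $g_K=p'\beta$ satisfies $\|g-g_K\|_2+\tau\|T(g-g_K)\|_W\le\delta$.*

Smooth compactly supported scaling functions satisfy Assumption 3. In Assumption 4, $\tau$ bounds the usual sieve measure of ill-posedness, and part (ii) corresponds to CW's Assumption 6(ii)–(iii). Assumptions 2–4 are invariant under one-to-one relabeling of $W$. Only Assumption 1 restricts the shape of $Th$.

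The quantities $K,\tau,\delta$ may depend on $n$. Define

$$\Delta_n:=K\min\{\tau^4n^{-3/2},\ \tau^3n^{-7/6}\},\qquad D:=C_2\,n^2\tau^{-4}\Delta_n^2\log^8n .$$

Let $M=2^L$ be the smallest power of two exceeding $C_1K\tau^2$, and put $\eta:=1/(24\tau(L+1))$. Here $C_1$ and $C_2$ are sufficiently large constants. The estimator has four steps.

*Step 1 (Uniform instrument).* Bin $W$ at its empirical quantiles and resample, as described in Lemma 1. This yields five independent subsamples of size $m=\lfloor n/50\rfloor$ in which the instrument is uniform on $\{1,\dots,M\}$. Let $q=(q_1,\dots,q_M)'$ be the Haar basis, orthonormal for this distribution. With $\mathrm E_{(i)}$ denoting the average over subsample $i$, set

$$\Pi:=\mathrm E[q(W)p(X)'],\qquad \tilde\Pi_i:=\mathrm E_{(i)}[q(W)p(X)'].$$

*Step 2 (Pilot).* From subsample 1, compute a matrix $\Pi_0$, numbers $J_0,\dots,J_L\geq 1$, and a partition of the entries of an $M\times K$ matrix into layers $l=0,\dots,L$. Layer $l$ has at most $J_l$ entries in each column. Let $\mathcal Q_l$ be the map that sets all entries outside layer $l$ to zero, and put $\Gamma_l:=\mathcal Q_l(\Pi-\Pi_0)$.

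Let $r(\Gamma)$ be the number of singular values of $\Gamma$ exceeding $\eta$. The pilot is designed so that, with high probability,

$$J_l\,r(\Gamma_l)\le D\quad\text{for all }l.\tag{3}$$

Lemma 3 gives the construction for $\tau^3\ge n$, and Lemma 4 gives it for $\tau^3<n$.

*Step 3 (Directions).* Put $\tilde\Gamma_{li}:=\mathcal Q_l(\tilde\Pi_i-\Pi_0)$. If $J_l>D$, set $P_l:=0$. Otherwise, take the symmetric part of $\tilde\Gamma_{l2}'\tilde\Gamma_{l3}$, and let $P_l$ project on the span of its eigenvectors with eigenvalues above $3\eta^2$.

*Step 4 (IV regression).* Set

$$\hat\Pi:=\Pi_0+\sum_{l=0}^L\tilde\Gamma_{l4}P_l,\qquad \hat\beta:=(\hat\Pi'\tilde\Pi_5)^{-1}\hat\Pi'\,\mathrm E_{(5)}[q(W)Y],\qquad \hat g:=p'\hat\beta .$$

If a step is undefined, set $\hat g:=0$.

Condition (3) says that, at fine resolutions of the instrument, only a few linear combinations of $p(X)$ have a first stage that the pilot misses. Step 3 finds these combinations. Step 4 estimates their first stages without bias, at a cost of at most $D$ parameters per layer.

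**Theorem 1 (Error bound without first-stage smoothness).** *Let $K^3\tau^2=O(n)$ and $K\Delta_n\log^7n\to0$. Then, uniformly over all distributions satisfying Assumptions 1–4,*

$$\|\hat g-g\|_2=O_p\Big(\delta+\tau\sqrt{K/n}+\Delta_n\log^5n\Big).$$

*The same holds with (V) in place of Assumption 1 if $\Delta_n$ is redefined as $K\tau^4n^{-3/2}$ and the pilot of Lemma 4 is always used.*

The first two terms form the standard bound for series NPIV estimators. The third is the cost of learning a first stage that is known only to be monotone.

**Remark 1 (Severely ill-posed models).** Suppose $\tau\le e^{cK}$ and $\delta=O(K^{-s})$. Taking $K$ to be a small multiple of $\log n$ gives the usual rate $(\log n)^{-s}$. Here too, Assumption 1 replaces the approximation conditions on the first stage. □

**Remark 2 (Scope).** The estimator is built to establish the rate. It uses $B$ and $\tau$, so it is not adaptive, and we do not claim that the pilot of Lemma 4 can be computed quickly. The bound on $f_{X|W}$ excludes the normal copula. □

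## 3 Minimax Rates under a Monotone Instrument

Fix a continuously differentiable orthonormal wavelet basis $\{\psi_{jk}\}$ of $L^2[0,1]$ whose coarsest space contains the affine functions (Cohen, Daubechies and Vial, 1993). We count an orthonormal basis of that space as the lowest level $j$. Define

$$\|h\|_{(t)}^2:=\sum_{j,k}2^{2jt}\langle h,\psi_{jk}\rangle^2.$$

For $t>0$ and sufficiently regular wavelets, this is a Sobolev norm.

Let $\mathcal P$ be the set of distributions that satisfy (1), Assumption 2, and

$$\|g\|_{(s)}\le B,\qquad B^{-1}\|h\|_{(-a)}\le\|Th\|_W\le B\|h\|_{(-a)}\quad\text{for all }h\in L^2[0,1].\tag{4}$$

Let $\mathcal P_M\subset\mathcal P_V\subset\mathcal P$ be the subsets on which Assumption 1 and (V) hold, respectively. We call $r_n$ a *lower rate* for a class if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{\mathrm P}\ \mathrm P(\|\tilde g-g\|_2\ge cr_n)>0.$$

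The infimum is over all estimators and the supremum is over the class. We call $r_n$ *attainable* if some estimator has error $O_p(r_n)$ uniformly over the class.

**Theorem 2 (Minimax rates).** *Let $s\ge1$, $a>1$, and let $B$ be sufficiently large. Put $\gamma_V:=\min\{\gamma_0,\gamma_1\}$, and let $\gamma_M=\min\{\gamma_0,\max\{\gamma_1,\gamma_2\}\}$ be as in (2).*

*(i) The constant $1$ is a lower rate for $\mathcal P$.*

*(ii) For $\mathcal P_M$, $n^{-\gamma_M}$ is a lower rate and $n^{-\gamma_M}\log^sn$ is attainable.*

*(iii) For $\mathcal P_V$, $n^{-\gamma_V}$ is a lower rate and $n^{-\gamma_V}\log^sn$ is attainable.*

*If $a<2s+1/2$, the logarithms in (ii) and (iii) can be omitted.*

Parts (i) and (ii) measure what a monotone instrument is worth. Parts (ii) and (iii) show that it is worth strictly more than (V) when $a>2s+2$. We do not determine the exact logarithmic factor when $a\ge2s+1/2$.

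**Remark 3 (Monotonicity of $g$).** The distributions behind the lower bounds have bounded $Y$, uniform $W$, $1/2\le f_{X|W}\le3/2$, and strictly increasing $g$. The exponents are therefore unchanged if $g$ is also known to be increasing, as in CW. □

The third regime already appears with three unknown parameters.

**Corollary 1 (Weak monotone instruments).** *Let $B$ be sufficiently large and $\theta>0$. Consider the distributions satisfying (1) and Assumptions 1–2 for which $g$ is a polynomial of degree at most two and $\|Th\|_W\ge n^{-\theta}\|h\|_2$ for all such polynomials $h$. If $\theta<7/18$, then*

$$r_n=\max\{n^{\theta-1/2},\,n^{3\theta-7/6}\}$$

*is a lower rate and $r_n\log^5n$ is attainable. If $\theta\ge7/18$, no estimator is uniformly consistent.*

## A Proofs for Section 2

Write $\ell:=\log n$. Constants $c,C$ may change from line to line. All constants and probability statements are uniform over the distributions considered.

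Since $\Delta_n\to0$, we have $\tau\le n^{7/18}$ for large $n$. Using $K^2\tau^2=(K^3\tau^2)^{2/3}\tau^{2/3}$, we obtain

$$M\le CK^2\tau^2\le Cn^{25/27},\qquad MK^2\le Cn,\qquad L+1\le C\ell,\qquad \eta^{-1}\le C\tau\ell.\tag{5}$$

**Proof of Theorem 1.** By Lemma 1 below, we may work in the binned model. There $\Sigma:=(\Pi'\Pi)^{-1/2}$ satisfies $\|\Sigma\|\le2\tau$, and $b:=\mathrm E[q(W)(g-g_K)(X)]$ satisfies $\|b\|\le\sqrt2\delta/\tau$. By Lemmas 3 and 4, we may condition on a first subsample for which (3) holds.

Put $\Xi_i:=\tilde\Pi_i-\Pi$ and $Z_{li}:=\mathcal Q_l\Xi_i$, so that $\tilde\Gamma_{li}=\Gamma_l+Z_{li}$.

We first show that, with probability tending to one,

$$J_l\operatorname{rank}P_l\le D\quad\text{and}\quad\|\Gamma_l(I-P_l)\|\le3\eta\qquad\text{for all }l.\tag{6}$$

If $J_l>D$, then (3) gives $\|\Gamma_l\|\le\eta$, and (6) holds for this $l$. Otherwise, let $U_l$ have orthonormal columns spanning the range of $\Gamma_l$. Lemma 2 gives

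$$\mathrm E\|U_l'Z_{li}\|_F^2\le \frac{CK^2}n,\qquad \mathrm E\|Z_{l2}'Z_{l3}\|_F^2\le \frac{CK}{n}\mathrm E\|Z_{l2}\|_F^2\le \frac{CK^2D}{n^2}.$$

Consider the event that $\|U_l'Z_{li}\|\le\eta/2$ for $i=2,3$ and $\|Z_{l2}'Z_{l3}\|\le\eta^2/2$, for all such $l$. By Markov's inequality and (5), it fails with probability at most

$$C\big(\ell^3K^2\tau^2/n+\ell^{13}K^2\Delta_n^2\big)\to0.$$

On this event, every unit vector $u$ satisfies

$$\big|u'\tilde\Gamma_{l2}'\tilde\Gamma_{l3}u-\|\Gamma_lu\|^2\big|\le\eta\|\Gamma_lu\|+\tfrac12\eta^2\le\tfrac12\|\Gamma_lu\|^2+\eta^2 .$$

For $u$ in the range of $P_l$, this gives $\|\Gamma_lu\|>\eta$. Hence $\operatorname{rank}P_l\le r(\Gamma_l)$. For $u$ in the kernel of $P_l$, it gives $\|\Gamma_lu\|^2\le8\eta^2$. This proves (6).

Now condition also on subsamples 2 and 3, with (6) in force. Write

$$\hat\Pi=\Pi-R+Z,\qquad R:=\sum_l\Gamma_l(I-P_l),\qquad Z:=\sum_lZ_{l4}P_l .$$

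Then $\|R\Sigma\|\le1/4$. By Lemma 2, for any fixed matrix $A$,

$$\mathrm E\|Z\|_F^2\le C\ell^2D/n,\qquad \mathrm E\|A'Z\|_F^2\le C\ell^2K\|A\|_F^2/n.\tag{7}$$

The matrix $U:=\Pi\Sigma$ has orthonormal columns. Put $\hat U:=\hat\Pi\Sigma=U-R\Sigma+Z\Sigma$. By (7),

$$\tau^2\|\hat U\|_F^2/n=O_p\big(K\tau^2/n+\ell^{10}\Delta_n^2\big).\tag{8}$$

Next,

$$\hat U'\tilde\Pi_5\Sigma=I-\Sigma R'U+\Sigma Z'U+\hat U'\Xi_5\Sigma .$$

The second term on the right has norm at most $1/4$. By (7) and (5), the third has squared norm $O_p(\ell^2K^2\tau^2/n)=o_p(1)$. By Lemma 2 and (8), the fourth has squared norm $O_p(K^2\tau^2/n+K\ell^{10}\Delta_n^2)=o_p(1)$. So, with probability tending to one, the left side has an inverse of norm at most 2.

Finally, let $\nu:=\mathrm E_{(5)}[q(W)(Y-g_K(X))]-b$. This vector is centered. Its covariance is at most $(C/n)I$, because $\mathrm E[(Y-g_K(X))^2|W]\le4B$. We have

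$$\hat\beta-\beta=\Sigma(\hat U'\tilde\Pi_5\Sigma)^{-1}\hat U'(b+\nu).$$

By (7) and (5), $\|\hat U'b\|\le\frac54\|b\|+2\tau\|Z'b\|=O_p(\delta/\tau)$. The conditional expectation of $\|\hat U'\nu\|^2$ given $\hat U$ is at most $C\|\hat U\|_F^2/n$. The theorem follows from (8) and $\|g-g_K\|_2\le\delta$. ∎

**Lemma 1 (Reduction to a uniform instrument).** *Up to an event of vanishing probability, and conditionally on the first half of the data, one can extract $5m$ i.i.d. observations from a model with the following properties.*

*(a) It satisfies (1) with the same $g$, and its instrument is uniform on $\{1,\dots,M\}$.*

*(b) It inherits Assumption 2, and each of Assumption 1 and (V) that the original model satisfies.*

*(c) Its operator $\bar T$ satisfies $\|\bar Th\|_W\le\sqrt2\|Th\|_W$ for all $h$, and $\|h\|_2\le2\tau\|\bar Th\|_W$ on the span of $p$. Each norm refers to the corresponding instrument.*

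**Proof.** Break ties in $W$ with independent uniform variables. Form $M$ bins from the empirical quantiles of the first half of the sample. Each bin probability $\pi_j$ is a sum of $n/(2M)+O(1)$ uniform spacings. By Chernoff's bound and (5), all $\pi_j$ lie in $[1/(2M),2/M]$ with probability tending to one. Condition on such bins.

Draw $5m$ independent uniform labels from $\{1,\dots,M\}$. For each label, take the first unused observation of the second half that falls in that bin, and use the label as its instrument. If the second half were infinite, these observations would be exactly i.i.d. In each bin, the expected supply is at least $n/(4M)$ and the expected demand is at most $n/(10M)$. By Chernoff's bound, no bin runs out with probability tending to one.

The new conditional laws are averages of the old ones over consecutive bins. This gives (a) and (b). The first inequality in (c) follows from Jensen's inequality and $1/M\le2\pi_j$.

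For $h$ of unit norm in the span of $p$, we have $|Th|\le\sqrt B$ and $V(Th)\le V(h)\le C_pK$. Therefore

$$\|Th\|_W^2-\sum_j\pi_j(\bar Th)(j)^2\le\frac2M\sum_j(\mathrm{osc}_{\text{bin }j}Th)^2\le\frac{4\sqrt BC_pK}{M}\le\frac1{2\tau^2}$$

if $C_1$ is large. Since $1/M\ge\pi_j/2$, we conclude that $\|\bar Th\|_W^2\ge1/(4\tau^2)$. ∎

In the rest of this appendix, $W$ and $T$ refer to the binned model.

**Lemma 2 (First-stage noise).** *Let $Z$ be obtained from $\Xi_i$ by keeping a fixed set of entries, at most $J$ per column, and setting the others to zero. For fixed conformable matrices $A$ and $\Lambda$,*

$$\mathrm E\|A'Z\Lambda\|_F^2\le C\|A\|_F^2\|\Lambda\|_F^2/n,\qquad \mathrm E\|Z\Lambda\|_F^2\le CJ\|\Lambda\|_F^2/n .$$

**Proof.** For any $M\times K$ matrix $H$, the density bound and orthonormality give

$$\mathrm E[\operatorname{tr}(H'\Xi_i)^2]\le m^{-1}\mathrm E[(q(W)'Hp(X))^2]\le(B/m)\|H\|_F^2.$$

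So the covariance matrix of the entries of $\Xi_i$ is at most $(B/m)I$. Both expectations are therefore at most their values for uncorrelated entries of variance $B/m$. In that case the bounds are immediate. ∎

**Lemma 3 (Pilot based on stochastic dominance).** *Under Assumption 1, if $\tau^3\ge n$, there is a pilot with $\max_lJ_lr(\Gamma_l)\le C\ell^3K^2\tau^2n^{-1/3}$ with probability tending to one.*

**Proof.** Take $\Pi_0=0$. We define the layers separately for each column $k$. Let

$$v(x):=V(p_k;[0,x])/(C_p\sqrt K)\in[0,1],\qquad \mu:=Tv.$$

The functions $C_p\sqrt Kv\pm p_k$ are increasing, and by Assumption 1 so are their images under $T$. Hence $\mu$ is increasing, and

$$\mathrm{osc}_I\,Tp_k\le C_p\sqrt K\,\mathrm{osc}_I\,\mu\quad\text{for every interval }I.\tag{9}$$

For a dyadic interval $I$ of probability $|I|$, let $\mu_I$ be the mean of $\mu$ on $I$, and let $\hat\mu_I:=\mathrm E_{(1)}[v(X)1\{W\in I\}]/|I|$. By Bernstein's inequality and (5), with probability tending to one,

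$$|\hat\mu_I-\mu_I|\le\epsilon_I:=C\sqrt{\ell/(n|I|)}\quad\text{for all $I$ and $k$.}$$

Let $I^-$ and $I^+$ be the left and right neighbors of $I$ of the same length, and put $d_I:=\mu_{I^+}-\mu_{I^-}$. A missing left neighbor is given the value 0, and a missing right neighbor the value 1. Define $\hat d_I$ in the same way from $\hat\mu$. By monotonicity, $\mathrm{osc}_I\mu\le d_I$, and the $d_I$ of any one generation sum to at most 2.

Starting from $\{1,\dots,M\}$, bisect $I$ whenever it is not a singleton and $\hat d_I>4\epsilon_I$. A bisected interval has $d_I>2\epsilon_I$. So at most $\min\{2^j,C(n2^{-j})^{1/2}\}$ intervals of probability $2^{-j}$ are bisected. Summing over $j$, the final partition has at most $Cn^{1/3}$ cells. Each cell is a singleton or has $d_I\le6\epsilon_I$, and so

$$|I|(\mathrm{osc}_I\mu)^2\le C\ell/n.\tag{10}$$

Layer 0 consists of the constant and the Haar functions of the bisected intervals. Layer $l\ge1$ consists of the Haar functions of intervals lying $l-1$ generations below a cell. We can take $J_l=C2^ln^{1/3}$.

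The Haar coefficient of $Tp_k$ on $I'$ is at most $|I'|^{1/2}\mathrm{osc}_{I'}Tp_k$ in absolute value. The oscillations of $\mu$ on disjoint subintervals of $I$ sum to at most $\mathrm{osc}_I\mu$. Summing over cells and columns, (9) and (10) give

$$\|\Gamma_l\|_F^2\le CK^22^{-l}n^{-2/3}\ell\qquad(l\ge1).$$

The claim for $l\ge1$ follows from $r(\Gamma_l)\le\|\Gamma_l\|_F^2/\eta^2$. For $l=0$, we have $J_0r(\Gamma_0)\le CKn^{1/3}\le CK\tau^2n^{-1/3}$. ∎

**Lemma 4 (Pilot based on bounded variation).** *Under (V), there is a pilot with $\max_lJ_lr(\Gamma_l)\le C\ell^8K^2\tau^4/n$ with probability tending to one.*

**Proof.** In every column, let layer 0 be the constant, and let layer $l\geq 1$ be the $l$-th generation of Haar functions. Fix $l$ and put $J=J_l=2^l$. Let $\Theta$ and $\tilde\Theta$ consist of the corresponding rows of $\Pi$ and $\tilde\Pi_1$. By (V) and Assumption 3, each column of $\Theta$ has $\ell_1$-norm at most $\rho:=C\sqrt{K/J}$.

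Let $\|A\|_*$ be the maximum of $b'Au$ over unit vectors $b,u$ such that $b$ has at most $K$ nonzero entries. For such $b,u$, the variable $b'(\tilde\Theta-\Theta)u$ is a centered average. Its terms have variance at most $B$ and are bounded by $C\sqrt{JK}$, since Haar functions of one generation have disjoint supports.

Up to a factor of 2, the maximum can be restricted to $1/4$-nets containing at most $J^K9^{2K}\le e^{CK\ell}$ pairs. Bernstein's inequality and $JK^2\le Cn$ then give

$$\|\tilde\Theta-\Theta\|_*\le C\Big(\sqrt{K\ell/n}+\sqrt{JK}\,K\ell/n\Big)\le C\ell\sqrt{K/n}$$

for all $l$, with probability tending to one.

Let $\hat\Theta$ minimize $\|\tilde\Theta-\cdot\|_*$ over matrices whose columns have $\ell_1$-norm at most $\rho$. These matrices, one for each $l$, form $\Pi_0$. The error $\Gamma:=\Theta-\hat\Theta$ has columns of $\ell_1$-norm at most $2\rho$. It also satisfies $\|\Gamma\|_*\le\lambda\sqrt K$ with $\lambda:=C\ell/\sqrt n$.

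Split an arbitrary vector $b$ into blocks of $K$ entries in decreasing order of magnitude, as in Candès, Romberg and Tao (2006). The Euclidean norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt K$. Hence

$$|b'\Gamma u|\le\lambda\big(\sqrt K\|b\|+\|b\|_1\big)\|u\|\quad\text{for all }b,u.$$

Let $P$ be any orthogonal projection of rank $r$, and let $e_k$ be the coordinate vectors. Since $\sum_k\|Pe_k\|^2=r$, the Cauchy–Schwarz inequality gives

$$\|\Gamma P\|_F^2=\sum_k(\Gamma e_k)'\Gamma(Pe_k)\le\lambda\sqrt{Kr}\,\big(\|\Gamma\|_F+2\rho\big).\tag{11}$$

Taking $P=I$ shows that $\|\Gamma\|_F\le2\max\{\rho,\lambda K\}\le C\ell\rho$, because $JK\le Cn$. Now let $P$ project on the $r=r(\Gamma)$ leading right singular vectors. Then (11) gives $r\eta^2\le C\ell^2K\sqrt{r/(nJ)}$. Thus $Jr\le C\ell^4K^2/(n\eta^4)$, and (5) completes the proof. ∎

## B Proofs for Section 3

We first describe the distributions used in all the lower bounds.

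**First stages.** Let $W$ be uniform on $[0,4]$, and put $e(x):=2x-1$. For a function $\varphi$ with integral zero, define

$$\kappa(\varphi):=\sup_{0<x<1}\frac{|\int_0^x\varphi|}{x(1-x)}\le2\|\varphi\|_\infty.$$

Given *terms* $\varphi_\alpha(x)u_\alpha(w)$, with $\int\varphi_\alpha=0$ and $u_\alpha$ vanishing outside $[1,3)$, set

$$f(x|w):=1+S(w)e(x)+\sum_\alpha\varphi_\alpha(x)u_\alpha(w),\tag{12}$$

$$S(w):=\tfrac18\,1\{w\ge3\}+\sum_\alpha\kappa(\varphi_\alpha)V(u_\alpha;[0,w]).$$

Since $\int_0^xe=-x(1-x)$, the increments of $S$ dominate those of the terms in $F_{X|W}(x|\cdot)$. So Assumption 1 holds whenever (12) is a density.

Choose the basis of the coarsest wavelet space to contain $1$ and $\sqrt3e$, and let $\Lambda$ index all other basis functions. For large $K=2^{j}$, let $\phi$ be the normalized sum of the level-$j$ wavelets supported in $[1/4,3/4]$. Then

$$\|\phi\|_2=1,\quad \phi\perp1,e,\quad\|\phi\|_\infty\le C,\quad\|\phi'\|_\infty\le CK,\quad\kappa(\phi)\le C/K.\tag{13}$$

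We use two kinds of terms, with a small constant $c_0>0$.

The *background terms* are supported on $w\in[1,2)$. They are $c_02^{-ja}\psi_{jk}(x)\psi_{jk}(w-1)$ for $(j,k)\in\Lambda$, together with $-c_0K^{-a}\phi(x)\phi(w-1)$. As $a>1$, their sum is bounded by $Cc_0$.

The antiderivative of $\psi_{jk}$ is $O(2^{-j/2})$ and vanishes outside an interval of length $C2^{-j}$ around $k2^{-j}$. Hence $\kappa(\psi_{jk})\le C2^{j/2}/(1+\min\{k,2^j-k\})$. The variation of $\psi_{jk}$, extended by zero, is at most $C2^{j/2}$. So the background terms contribute at most $Cc_0(1+\sum_jj2^{-j(a-1)})\le Cc_0$ to $S$.

The *bumps* are supported on $[2,3)$. Divide this interval into $N$ equal blocks, and each block into $G$ equal cells, all closed on the left and open on the right. In block $i$, choose a cell $I_i$ and a sign $\zeta_i$, and include the term $\zeta_iH\phi(x)1\{w\in I_i\}$, where $0<H\le c_0$. Put

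$$u:=H\sum_i\zeta_i1_{I_i},\qquad\text{so that}\qquad \|u\|_W^2=H^2/(4G).$$

If $H\le c_0K/N$, the bumps contribute at most $2NH\kappa(\phi)\le Cc_0$ to $S$.

The *monotone design* is (12) with $H\le c_0K/N$. The *free design* omits the contribution of the bumps to $S$. For small $c_0$, both designs have $0\le S\le1/4$ and $1/2\le f\le3/2$. If $H\le c_0K/N$, the free design has $\sup_xV(F_{X|W}(x|\cdot))\le1$, which gives (V) by integration by parts.

In both designs, $T\phi=u$. More generally, $Th=\langle h,1\rangle+S\langle h,e\rangle+T_1h$, where $T_1h$ vanishes outside $[1,3)$ and

$$\|T_1h\|_W^2=\frac{c_0^2}4\Big(\sum_\Lambda2^{-2ja}\langle h,\psi_{jk}\rangle^2-K^{-2a}\langle h,\phi\rangle^2\Big)+\|u\|_W^2\langle h,\phi\rangle^2.$$

We have $S=0$ on $[0,1)$ and $S\ge1/8$ on $[3,4]$. Therefore

$$\|Th\|_W\asymp|\langle h,1\rangle|+|\langle h,e\rangle|+\|T_1h\|_W.\tag{14}$$

The operator condition in (4) thus holds for large $B$ whenever $\|u\|_W\asymp K^{-a}$.

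**Outcomes.** Let $\nu$ be the uniform distribution on $\{-1,1\}\times[0,1]\times[0,4]$. For $h$ with $\|h\|_\infty\le1/4$, let $(Y^\circ,X,W)$ have $\nu$-density

$$f(x|w)+y\,(Th)(w)\ \ge\ 1/4,\tag{15}$$

and put $Y:=X+Y^\circ$. Then (1) holds with $g(x)=x+h(x)$ and $\varepsilon=Y^\circ-h(X)$. Assumption 2 holds for large $B$.

**Proof of Theorem 2.** *Upper bounds.* Let $\gamma$ be $\gamma_M$ or $\gamma_V$, and use the corresponding version of Theorem 1. Let $p$ consist of the $K=2^j$ scaling functions of level $j$. By (4), Assumption 4 holds with $\tau=CK^a$ and $\delta=CK^{-s}$. If $K\le Cn^{\gamma/s}$, then $\gamma\le\gamma_0$ and $s\ge1$ give $\tau\sqrt{K/n}\le CK^{-s}$ and $K^3\tau^2\le Cn$.

If $a<2s+1/2$, take $K\asymp n^{\gamma_0/s}$. Then $K^s\Delta_n\le Cn^{-c}$, because $\gamma_0<\gamma_1$. Otherwise, take $K\asymp n^{\gamma/s}/\log n$. Then $K^s\Delta_n\le C(\log n)^{-(s+3a+1)}$, and $s+3a+1>9$. In both cases, Theorem 1 applies and gives the error $O_p(K^{-s})$.

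*The lower rate $n^{-\gamma_0}$.* Use (12) with only the terms indexed by $\Lambda$. This first stage satisfies Assumption 1 and, by the argument for (14), the operator condition in (4). Take $K=2^j\asymp n^{\gamma_0/s}$ and

$$h=cK^{-s-1/2}\sum_k\omega_k\psi_{jk},\qquad\omega\in\{-1,1\}^K.$$

For small $c$, the distributions (15) lie in $\mathcal P_M$. Changing one sign gives a $\chi^2$-divergence of at most $Cc^2K^{-2s-2a-1}\le Cc^2/n$ per observation.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for any estimator of $\omega$ there is an $\omega$ under which the expected number of wrong signs is at least $K/4$. At least $K/8$ signs are then wrong with probability at least $1/7$. Applied to the signs of $\langle\tilde g,\psi_{jk}\rangle$, this gives the lower rate $K^{-s}$.

*The lower rate in (ii) for $a>2s+1/2$.* Use the monotone design with $K\asymp n^{\gamma_M/s}$, $\sigma:=K^{-a}$, and

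$$N:=\big\lceil\max\{K,\,n\sigma^2,\,n^{1/3}\}\big\rceil,\qquad H:=c_0K/N,\qquad G:=\big\lceil(K/(N\sigma))^2\big\rceil .$$

From $\gamma_M\le\gamma_0$ we get $K\le Cn\sigma^2$. From $\gamma_M\ge\gamma_1$ we get $n^3\le CK^{2s+8a+2}\le CK^3\sigma^{-9}$, and so $N\le CK/\sigma$. Thus $\|u\|_W\asymp\sigma$. The distributions with $h=0$ and $h=t\phi$, where $t=cK^{-s}$, therefore lie in $\mathcal P_M$.

In Lemma 5 below, $\lambda\asymp n\sigma^2/N\le1$ and

$$\frac{N\lambda^2}{G}\asymp\frac{n^2\sigma^6N}{K^2}\asymp\frac{\max\{n^3\sigma^8,\ n^{7/3}\sigma^6\}}{K^2}\asymp K^{2s}.$$

So the lemma applies for small $c$, and $K^{-s}$ is a lower rate.

*The lower rate in (iii) for $a>2s+1/2$.* Repeat the last argument with the free design, with $K\asymp n^{\gamma_1/s}$, and with $n^{1/3}$ deleted from the definition of $N$. The distributions lie in $\mathcal P_V$, and $N\lambda^2/G\asymp n^3\sigma^8/K^2\asymp K^{2s}$.

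*Part (i).* Use the free design with $K$ fixed, $G=1$, $H=c_0K^{-a}$, $N=n^3$, and $t=cK^{-s}$. The distributions lie in $\mathcal P$ and $N\lambda^2/G\to0$. Lemma 5 applies with $t$ constant.

In all these constructions $\|h'\|_\infty\le CcK^{1-s}<1$, which justifies Remark 3. ∎

**Lemma 5 (Hidden bumps).** *Consider the free design, or the monotone design with $N^3\ge n$. Suppose $\lambda:=nH^2/(NG)\le C$. There is $c_1>0$ such that the following holds if $0<t\le c_1$ and $t^2N\lambda^2/G\le c_1$. For large $n$ and any estimator $\tilde g$, some choice of cells, signs and $h\in\{0,t\phi\}$ gives $\mathrm P(\|\tilde g-g\|_2\ge t/2)\ge1/5$.*

**Proof.** Draw the cells and signs independently and uniformly. Let the sample size be Poisson with mean $2n$, so that it exceeds $n$ with probability tending to one. It suffices to show that the mixtures under $h=0$ and $h=t\phi$ are within $1/2$ in total variation.

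The observations outside $[2,3)$ have the same law under all choices. Under each mixture, they and the observations in the $N$ blocks are mutually independent. This uses the fact that $S$ depends on $I_i$ only inside block $i$.

Fix a block. Let $Q^t_\omega$ be the law of its observations under $h=t\phi$ and the choice $\omega=(I,\zeta)$. Let $\bar Q^t$ be the average of these laws over $\omega$. By convexity of $z\mapsto1/z$,

$$\chi^2(\bar Q^t,\bar Q^0)\le\max_{\omega_0}\int\frac{(d\bar Q^t-d\bar Q^0)^2}{dQ^0_{\omega_0}}.\tag{16}$$

Fix $\omega_0=(I_0,\zeta_0)$. Let $f_0$ be the corresponding first stage, and define

$$[\varphi_1,\varphi_2]:=2n\int_{\text{block}}\frac{\varphi_1\varphi_2}{f_0}\,d\nu.$$

If $Q_1,Q_2$ are Poisson laws with intensities $2n(f_0+\varphi_1)$ and $2n(f_0+\varphi_2)$, the exponential formula gives $\int dQ_1dQ_2/dQ^0_{\omega_0}=\exp[\varphi_1,\varphi_2]$.

For $Q^t_\omega$, the perturbation of $f_0$ is $d_I+\zeta b_I+\zeta tc_I$, where

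$$b_I:=H\phi(x)1_I(w),\qquad c_I:=Hy1_I(w),\qquad d_I:=(S_I-S_{I_0})(w)\,e(x)-\zeta_0b_{I_0}.$$

Here $S_I$ denotes $S$ when the chosen cell is $I$. In the free design, $S_I=S_{I_0}$. In the monotone design, $|S_I-S_{I_0}|\le2\kappa(\phi)H\le C\min\{H,1/N\}$, and this difference contributes at most $Cn/N^3\le C$ to $[d_I,d_I]$. In both designs, therefore, $|d_I|\le CH$ and

$$[d_I,d_I]\le C,\qquad [b_I,b_I]+[c_I,c_I]+|[d_I,b_I]|\le C\lambda .$$

Each $c_I$ is odd in $y$, so it is orthogonal to every $b_{I'}$ and $d_{I'}$. It is also orthogonal to $c_{I'}$ for $I'\ne I$. Expanding the square, the integral in (16) equals the average over independent $\omega,\omega'$ of

$$\exp[d_I+\zeta b_I,\ d_{I'}+\zeta'b_{I'}]\cdot\Big(\exp\big(t^2\zeta\zeta'[c_I,c_{I'}]\big)-1\Big).$$

This vanishes unless $I=I'$, an event of probability $1/G$. On that event, it equals

$$e^{[d_I,d_I]}\,t^2\zeta\zeta'[c_I,c_I]+O(t^2\lambda^2).$$

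The first term averages to zero over the signs. Hence $\chi^2(\bar Q^t,\bar Q^0)\le Ct^2\lambda^2/G$.

By independence across blocks, the $\chi^2$-divergence of the full mixtures is at most $\exp(Ct^2N\lambda^2/G)-1$. This is at most 1 for small $c_1$, which gives the required bound on total variation. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with the first three normalized Legendre polynomials, $\tau=n^\theta$, and $\delta=0$.

For the lower bounds, let $\phi$ be the normalized quadratic Legendre polynomial. It satisfies (13) with $K=1$. Use the monotone design without background terms, which play no role in Lemma 5. Now $T_1h=\langle h,\phi\rangle u$. By (14), the strength condition holds once $H/\sqrt G\ge C'n^{-\theta}$ for a large constant $C'$.

If $\theta\le1/3$, take $N=G=1$, a fixed sign, and $H=C'n^{-\theta}$. The distributions with $h=0$ and $h=cn^{\theta-1/2}\phi$ have $\chi^2$-divergence at most $Cc^2/n$ per observation. So $n^{\theta-1/2}$ is a lower rate.

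If $1/3<\theta\le7/18$, take $N=\lceil n^{1/3}\rceil$, $H=c_0/N$, and $G=\lfloor(Hn^\theta/C')^2\rfloor$. Then $\lambda\asymp n^{2/3-2\theta}\to0$ and $N\lambda^2/G\asymp n^{7/3-6\theta}$. Lemma 5 applies with $t=cn^{3\theta-7/6}$.

At $\theta=7/18$, this $t$ is constant. Since the class grows with $\theta$, uniform consistency fails for all $\theta\ge7/18$. ∎

## References

Angrist, J. D., and A. B. Krueger (1995): "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *Journal of Business & Economic Statistics*, 13.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023): "Minimax Instrumental Variable Regression and $L_2$ Convergence Guarantees without Identification or Closedness," arXiv:2302.05404.

Birman, M. S., and M. Z. Solomyak (1967): "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$," *Matematicheskii Sbornik*, 73.

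Blundell, R., X. Chen, and D. Kristensen (2007): "Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves," *Econometrica*, 75.

Candès, E., J. Romberg, and T. Tao (2006): "Stable Signal Recovery from Incomplete and Inaccurate Measurements," *Communications on Pure and Applied Mathematics*, 59.

Chao, J. C., and N. R. Swanson (2005): "Consistent Estimation with a Large Number of Weak Instruments," *Econometrica*, 73.

Chen, X., and T. Christensen (2018): "Optimal Sup-Norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression," *Quantitative Economics*, 9.

Chen, X., and M. Reiss (2011): "On Rate Optimality for Ill-Posed Inverse Problems in Econometrics," *Econometric Theory*, 27.

Chetverikov, D., and D. Wilhelm (2015, 2017): "Nonparametric Instrumental Variable Estimation Under Monotonicity," arXiv:1507.05270; *Econometrica*, 85, 1303–1320.

Cohen, A., I. Daubechies, and P. Vial (1993): "Wavelets on the Interval and Fast Wavelet Transforms," *Applied and Computational Harmonic Analysis*, 1.

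Dikkala, N., G. Lewis, L. Mackey, and V. Syrgkanis (2020): "Minimax Estimation of Conditional Moment Models," arXiv:2006.07201.

Hall, P., and J. L. Horowitz (2005): "Nonparametric Methods for Inference in the Presence of Instrumental Variables," *Annals of Statistics*, 33.

Han, S., S. Lane, and S. Sokullu (2026): "Weak Identification in Nonparametric Instrumental Variables Models," arXiv:2612.39251.

Ingster, Yu. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Lepski, O., and V. Spokoiny (1999): "Minimax Nonparametric Hypothesis Testing: The Case of an Inhomogeneous Alternative," *Bernoulli*, 5.

Meunier, D., Z. Li, T. Christensen, and A. Gretton (2024): "Nonparametric Instrumental Regression via Kernel Methods Is Minimax Optimal," arXiv:2411.19653.

Mikusheva, A., and L. Sun (2022): "Inference with Many Weak Instruments," *Review of Economic Studies*, 89.

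Otsu, T., K. Shinoda, and M. Xu: "Semiparametric and Nonparametric Instrumental Variable Estimation with First-Stage Isotonic Regression," working paper.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.
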